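\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
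\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hr}{\widehat{r}}

\title{\textbf{Minimax Regret for Reinforcement Learning\\ with Once-per-Episode Feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of tabular reinforcement learning when the only feedback is one binary label per episode, drawn from a logistic model of $d$ trajectory features. With $S$ states, $A$ actions, horizon $H$, $d\le SAH$ and a large enough number of episodes $N$, it is $\sqrt{(d\min\{d,H\}+SA\min\{S,H\})N}$ up to logarithmic factors. If the features are sums of per-step features, it is $\sqrt{(d\min\{d,H\}+SA)N}$, and we attain this rate in polynomial time with no explorability assumption. The curvature of the logistic model enters only through a lower-order term.
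\end{abstract}

\section{Introduction}
In many applications of reinforcement learning (RL) the only trustworthy signal is a verdict at the end of the task. The verdict can depend on the whole trajectory, so the best policy may need memory, and the theory of Markovian rewards does not tell us how fast it can be learned.

Chatterji, Pacchiano, Bartlett and Jordan \cite{CPBJ} modeled the verdict as a logistic function of $d$ known features of the trajectory. For a tabular Markov decision process (MDP) with unknown dynamics, their main theorem bounds the regret over $N$ episodes by
\begin{equation}\label{e:old}
\tO\Big(\big[H\sqrt{(H+S)SA}+H^2+\sqrt{\kappa d}\,(d^3+B^{3/2})\big]\sqrt N+(H+S)HSA\Big).
\end{equation}
Here $B$ bounds the norm of the reward parameters, and the curvature constant $\kappa$ can be exponential in $B$. They also gave a polynomial-time algorithm for sum-decomposable features. It requires an explorability assumption, and its regret scales with $N^{2/3}$. Chen et al.\ \cite{CZYWW} extended the model to general function classes. With the eluder dimension estimates quoted there, their bound specializes to $\tO(\kappa d\sqrt N+S^2A\sqrt{HN})$. Their lower bound concerns linear mixture MDPs and does not identify the tabular rate. Efficient algorithms with $\sqrt N$ regret have since been found for binary labels \cite{DWDMS,LWDMD}, but for a different objective, the expected logit, which has a Markovian optimal policy.

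We settle the rate in the original model. Our algorithm has regret
\begin{equation}\label{e:new}
\tO\Big(\sqrt{(d\min\{d,H\}+SA\min\{S,H\})N}+\kappa d^4+S^2A\Big)
\end{equation}
under the assumptions used for \eqref{e:old} (see Theorem~\ref{t:main}). With sum-decomposable features the factor $\min\{S,H\}$ disappears and the algorithm runs in polynomial time, without any explorability assumption (see Theorem~\ref{t:sd} and Proposition~\ref{p:dp}). In both cases the leading term is optimal up to logarithmic factors (see Theorem~\ref{t:lower}). In particular, even a \emph{known} history-dependent reward can force $\sqrt{\min\{S,H\}}$ times more regret than a Markovian reward of the same scale.

Our algorithm explores with Gaussian perturbations, as earlier tractable methods for trajectory feedback do \cite{EMM,WS,DWDMS}. Such methods usually inflate the perturbation by $\sqrt d$ to obtain optimism, and pay for this in the regret \cite{AG}. We avoid the inflation by leaving most labels unread until the end of an epoch. The estimation error is then dominated by the same Gaussian that was used to explore. Section~\ref{s:related} identifies the ingredients that we borrow.

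Section~\ref{s:prelim} fixes the notation and the model, and Section~\ref{s:results} contains the algorithm and the theorems. Sections~\ref{s:related} and~\ref{s:disc} cover related work and open questions. All proofs are in the appendices.

\section{Preliminaries}\label{s:prelim}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $\|\x\|_{\bM}=\sqrt{\x^\top\bM\x}$. For a distribution $p$ and a function $f$ on a finite set, $pf$ is the mean of $f$ under $p$. The symbols $C_1,C_2,C_3$ are fixed positive absolute constants, and $c,c'$ are positive absolute constants that may change between occurrences. The notation $\tO$ hides powers of the logarithm $L$ defined in \eqref{e:params}.

\subsection{The Setting}
The model is that of \cite{CPBJ}. The MDP has a state space $\cS$ of size $S$, an action space $\cA$ of size $A$, a known initial distribution $\rho$, and an unknown kernel $\Pr(\cdot|s,a)$ that is the same at every step. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)\in\Gamma:=(\cS\times\cA)^H$, and $\tau_h$ is its prefix ending in $a_h$. The learner knows a feature map $\phi:\Gamma\to\R^d$. Let $\mu(z)=1/(1+e^{-z})$.

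\begin{assumption}[Logistic model]\label{a:log}
Given the past and the current trajectory $\tau$, the label $y\in\{0,1\}$ has mean $r(\tau):=\mu(\w_\star^\top\phi(\tau))$, where $\w_\star\in\R^d$ is unknown.
\end{assumption}
\begin{assumption}[Boundedness]\label{a:bdd}
$\|\w_\star\|_2\le B$ for a known $B>0$, and $\|\phi(\tau)\|_2\le1$ on $\Gamma$.
\end{assumption}

As in \cite{CPBJ}, the learner is given $\kappa:=\max_{\tau}\sup_{\|\w\|_2\le B}1/\mu'(\w^\top\phi(\tau))\ge4$. Any upper bound on this quantity can be used in its place.

Let $\Pi$ be the set of all randomized, history-dependent policies. Let $\E^\pi$ denote expectation over a trajectory generated by $\rho$, $\Pr$ and $\pi$. Put $V^\pi:=\E^\pi[r]$, $V_\star:=\max_{\pi\in\Pi}V^\pi$ and $\Delta(\pi):=V_\star-V^\pi$. In episode $t$ the learner plays $\pi^{(t)}$ and observes a trajectory $\tau^{(t)}$ and a label $y^{(t)}$. We abbreviate $\phi^{(t)}:=\phi(\tau^{(t)})$. The regret is
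\[
\cR(N):=\sum_{t=1}^N\Delta(\pi^{(t)}).
\]

\section{A Randomized Algorithm that Uses Trajectory Labels}\label{s:results}
The algorithm takes a confidence level $\delta\in(0,1]$ and an integer $m\in[S]$. With the constant $C_1\ge2$ of Lemma~\ref{l:compare}, set
\begin{equation}\label{e:params}
\begin{gathered}
L:=\log\frac{100(1+B)dSAHN}{\delta},\qquad \alpha:=C_1L,\qquad \beta:=5\sqrt{dL},\qquad \nu:=2\sqrt{\min\{d,H\}L},\\
\gamma:=\frac1{\alpha\beta^2},\qquad \eta:=\min\Big\{\frac1{32},\sqrt{\frac{mSA}{N}}\Big\},\qquad \lambda:=\frac{20mL}{\eta}+320SL .
\end{gathered}
\end{equation}
Then $L\ge4$, $\alpha\ge8$, $\beta\ge10$, $\nu\ge4$ and $4\alpha\nu^2\gamma\le1$. The episodes are divided into epochs $\cI_k:=\{2^{k-1},\dots,2^k-1\}\cap[N]$, for $k\le K:=\lfloor\log_2N\rfloor+1$.

Let $\psi(z):=\log(1+e^z)$. The cross-entropy loss of episode $q$ is $\ell_q(\w):=\psi(\w^\top\phi^{(q)})-y^{(q)}\w^\top\phi^{(q)}$. A \emph{fit} to a set $Q$ of episodes is a point of the ball $\{\|\w\|_2\le B\}$ at which $\sum_{q\in Q}\ell_q$ is within $1$ of its minimum over that ball. It is computed from the episodes in $Q$ alone.

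Each episode is classified after its trajectory is seen and before its label is read. Define
\[
\bL_t:=\frac{\bI}{8B^2}+\frac1{2\kappa\beta^2}\sum_{\text{pilot }q<t}\phi^{(q)}\phi^{(q)\top}.
\]
Episode $t$ is a \emph{pilot} episode if $\|\phi^{(t)}\|_{\bL_t^{-1}}>\gamma$. Otherwise it is \emph{sealed}, and its label is not read until its epoch ends. Let $\cJ_k$ be the set of sealed episodes in epoch $k$. Let $\bar\w_t$ be a fit to the pilot episodes before $t$, and let $\widetilde\w_k$ be a fit to all episodes in the first $k$ epochs. The following standard likelihood bound controls both estimates.

\begin{lemma}\label{l:mle}
Let $\sigma_q(\w)$ be the minimum of $\mu'$ between $\w^\top\phi^{(q)}$ and $\w_\star^\top\phi^{(q)}$. Let $\cE_1$ be the event that every estimate $\w=\bar\w_t$ or $\w=\widetilde\w_k$, together with the set $Q$ to which it was fit, satisfies
\begin{equation}\label{e:mle}
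\sum_{q\in Q}\sigma_q(\w)\big((\w-\w_\star)^\top\phi^{(q)}\big)^2\le\beta^2 .
\end{equation}
Then $\Pr[\cE_1]\ge1-2e^{-L}$. On $\cE_1$ we have $\|\bar\w_t-\w_\star\|_{\bL_t}\le1$ for all $t\le N$ and $\|\widetilde\w_k-\w_\star\|_{\bL_{2^k}}\le1$ for all $k<K$.
\end{lemma}

The pilot estimate serves only to approximate the slope of $\mu$. For $t\in\cI_k$ define
\[
v_t(\tau):=\mu'(\bar\w_t^\top\phi(\tau)),\qquad \bS_t:=\bL_t+\sum_{q\in\cJ_k,\,q<t}v_q(\tau^{(q)})\phi^{(q)}\phi^{(q)\top}.
\]
When epoch $k<K$ ends, we put $\bS^{(k)}:=\bL_{2^k}+\sum_{q\in\cJ_k}v_q(\tau^{(q)})\phi^{(q)}\phi^{(q)\top}$ and take one Newton step:
\begin{equation}\label{e:newton}
\widehat\w_{k+1}:=\widetilde\w_k+(\bS^{(k)})^{-1}\sum_{q\in\cJ_k}\big(y^{(q)}-\mu(\widetilde\w_k^\top\phi^{(q)})\big)\phi^{(q)} .
\end{equation}
The reward estimate throughout epoch $k$ is $\hr_k(\tau):=\mu(\widehat\w_k^\top\phi(\tau))$, where $\widehat\w_1:=\mathbf 0$.

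The dynamics are estimated afresh in each epoch. Let $N_t(s,a)$ count the transitions out of $(s,a)$ observed in the current epoch before episode $t$. Let $\widehat\Pr_t(\cdot|s,a)$ be their empirical distribution, taken to be uniform if there are none. We write $\hE_t^\pi$ for $\E^\pi$ with $\widehat\Pr_t$ in place of $\Pr$. Given vectors $\g_t,\g_t'\in\R^d$, and with the convention $\lambda/0=\infty$, define two bonuses and the reward used for planning:
\begin{align}
b_t(\tau)&:=\min\Big\{1,\ \alpha v_t(\tau)|\g_t^\top\phi(\tau)|+\Big(\frac{|\g_t'^\top\phi(\tau)|}{\nu\gamma}-1\Big)_+\Big\},\label{e:b}\\
\xi_t(\tau)&:=\min\Big\{1,\ \sum_{h=1}^{H-1}\frac{\lambda}{N_t(s_h,a_h)}\Big\},\qquad\qquad
\widetilde\mu_t:=\hr_k+120\,b_t+200\,\xi_t.\notag
\end{align}
The first summand in $b_t$ imitates the error of the next reward estimate. The second draws the learner to trajectories on which the slope estimate $v_t$ is unreliable.

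\subsection{Value Iteration with Sealed Labels}

\begin{algorithm}[H]
\textbf{Input:} $\cS,\cA,H,\rho,\phi,B,\kappa,N,\delta,m$.\\
\For{$k=1,\dots,K$}{
Reset the transition counts.\\
\For{$t\in\cI_k$}{
1. Compute $\bar\w_t$. Draw $\g_t\sim\cN(\mathbf 0,\bS_t^{-1})$ and $\g_t'\sim\cN(\mathbf 0,\bL_t^{-1})$ independently.\\
2. Play a policy $\pi^{(t)}$ with $\hE_t^{\pi^{(t)}}[\widetilde\mu_t]\ge\max_{\pi\in\Pi}\hE_t^\pi[\widetilde\mu_t]-\eta$.\\
3. Observe $\tau^{(t)}$, update the counts, and classify the episode as pilot or sealed.
}
If $k<K$, read the sealed labels and compute $\widehat\w_{k+1}$ by \eqref{e:newton}.
}
\caption{Value iteration with sealed labels.}\label{alg}
\end{algorithm}

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:log} and~\ref{a:bdd}, Algorithm~\ref{alg} with $m=\min\{S,H\}$ satisfies
\begin{equation}\label{e:main}
\cR(N)\le C_2\Big[L^3\sqrt{(d\min\{d,H\}+mSA)N}+L^7\kappa d^4+L^3S^2A\Big]
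\end{equation}
with probability at least $1-\delta$.
\end{theorem}

The regret never exceeds $N$, and $\min\{N,\kappa d^4\}\le d^2\sqrt{\kappa N}$. Hence, up to logarithmic factors, this guarantee is at least as good as \eqref{e:old} for all values of the parameters. Its leading term is free of $\kappa$, and it grows only logarithmically with $H$ once $H\ge\max\{d,S\}$. The proof is in Appendix~\ref{s:regret}.

\paragraph{Proof sketch.} Let $\Delta_k(\pi)$ be the suboptimality of $\pi$ for the reward $\hr_k$, and let
\[
\Omega_t=\max_\pi\{40\,\E^\pi[b_t]-\Delta_k(\pi)\}.
\]
A potential argument bounds $\Omega_t+\Delta_k(\pi^{(t)})$ by a constant times the sum of $\eta$ and the expected bonuses of $\pi^{(t)}$. These bonuses have a small sum. So in some episode of the epoch, $\Omega_t$ is small for most draws of the perturbations. This means that a certain symmetric convex set, with a constraint for every policy, has Gaussian measure at least $1/2$. The sealed labels have not influenced this set, and we deduce that $(\widehat\w_{k+1}-\w_\star)/\alpha$ lies in it. The constraints then say that $\hr_{k+1}$ is accurate under all nearly optimal policies. An induction over epochs finishes the argument.

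\subsection{Efficient Learning without Added Exploration}
We next consider the features for which \cite{CPBJ} obtained a polynomial-time algorithm.

\begin{assumption}[Sum-decomposable features]\label{a:sd}
There are known maps $\phi_h:\cS\times\cA\to\R^d$ with $\phi(\tau)=\sum_{h=1}^H\phi_h(s_h,a_h)$.
\end{assumption}

We do not require the maps of different steps to be orthogonal, nor every direction of $\R^d$ to be reachable.

\begin{theorem}\label{t:sd}
Under Assumptions~\ref{a:log},~\ref{a:bdd} and~\ref{a:sd}, Algorithm~\ref{alg} with $m=1$ satisfies \eqref{e:main} with probability at least $1-\delta$. That is,
\[
\cR(N)\le\tO\Big(\sqrt{(d\min\{d,H\}+SA)N}+\kappa d^4+S^2A\Big).
\]
\end{theorem}

For example, the normalized one-hot encoding of trajectories has $d=SAH$. The leading term is then $H\sqrt{SAN}$, whereas that of \eqref{e:old} is $(SAH)^{7/2}\sqrt{\kappa N}$. In the next statement, an arithmetic operation, an evaluation of an elementary function, and a draw of a standard Gaussian each have unit cost.

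\begin{proposition}\label{p:dp}
Under Assumptions~\ref{a:bdd} and~\ref{a:sd}, Algorithm~\ref{alg} has an implementation that, with probability at least $1-\delta$, uses $\mathsf{poly}(S,A,H,d,B,N,\log(1/\delta))$ time and memory.
\end{proposition}

The reason is that $\widetilde\mu_t$ is a Lipschitz function of five running sums. See Appendix~\ref{s:dp}.

\subsection{Matching Lower Bounds}
\begin{theorem}\label{t:lower}
Let $S,A\ge4$, $H\ge2$, $1\le d\le SAH$, $N\ge d^2+S^2A$ and $B=1$, so that $\kappa<6$.
\begin{enumerate}
\item[(a)] There are $\rho$ and a sum-decomposable $\phi$ such that every algorithm, for some $\Pr$ and $\w_\star$ obeying Assumptions~\ref{a:log} and~\ref{a:bdd}, has
$\E[\cR(N)]\ge C_3\sqrt{(d\min\{d,H\}+SA)N}$.
\item[(b)] If $\phi$ is not required to be sum-decomposable, the same statement holds with
\[
\E[\cR(N)]\ge C_3\sqrt{(d\min\{d,H\}+SA\min\{S,H\})N}.
\]
\end{enumerate}
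\end{theorem}

Take $\delta=1/N$ in the upper bounds. In the range of Theorem~\ref{t:lower}, they match the lower bounds up to logarithmic factors as soon as $N\ge\kappa^2d^7+S^3A$.

\paragraph{Proof sketch.} The main point is the term $SA\min\{S,H\}$. The learner spells a codeword of length about $\min\{S,H\}$ with its actions and then pulls an arm. It is rewarded if the codeword predicts a sign attached to the next state. One arm is biased toward a codeword. All the others are biased equally strongly, but toward words far from the code. For a random code the two kinds of arm are indistinguishable until the number of pulls is of the order needed to learn the whole word. Appendix~\ref{s:lower} gives the proof.

\section{Additional Related Work}\label{s:related}
Trajectory feedback with additive Markovian rewards was introduced in \cite{EMM}, and its tabular minimax rate was found in \cite{ZCLDW}. Other developments include multi-level labels \cite{EOAG}, partially observed reward states \cite{KMPT} and general function approximation \cite{CJRX}.

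In logistic bandits, $\kappa$ was removed from the leading term in \cite{FACF}, and fixed-design confidence bounds were sharpened in \cite{JJMN}. Withholding labels to preserve independence goes back to \cite{Auer}. Collecting a pilot sample by a leverage test appears in \cite{SDBS}. The estimator closest to ours is that of Bae and Lee \cite{BL}, who combine such a split with a one-step Newton correction. They obtain regret $\tO(\kappa\sqrt{dN}+(\kappa d)^{2.5})$ in finite-armed contextual bandits. Gaussian widths were used in place of union bounds in \cite{KJKJ,WKJ}. Our induction over epochs follows the pattern of \cite{AHKLLS,SX}.

For Markovian rewards whose total is at most one, the regret $\tO(\sqrt{SAN}+S^2A)$ is due to \cite{ZJD}. Treating the optimal value function separately from a remainder comes from \cite{AOM}. Inverse-count bonuses that give only approximate optimism come from \cite{LO}. Our dynamic program adapts the discretization in \cite{CPBJ}.

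An extra factor of up to $S$ in sample complexity is known to be necessary when many rewards must be optimized \cite{JKSY,CZ}. Theorem~\ref{t:lower}(b) finds such a factor in the regret for a single reward. Its instance resembles the bandits with grouped arms of \cite{CHZ}, and its analysis uses the soft-covering idea of Wyner \cite{Wyner}. The other two hard instances are adaptations of standard bandit constructions \cite{LS}.

\section{Discussion}\label{s:disc}
To leading order, the cost of once-per-episode feedback splits into a reward term and a dynamics term. The dynamics term equals the Markovian one for sum-decomposable features and is $\sqrt{\min\{S,H\}}$ times larger in general. We have not shown that the additive terms $\kappa d^4$ and $S^2A$ are necessary, so the minimax regret for small $N$ remains open. We have also not optimized the logarithmic factors or the degree of the polynomial in Proposition~\ref{p:dp}.

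\newpage
\tableofcontents
\appendix

\section{Technical Lemmas}
Call a set \emph{admissible} if it is closed, convex and symmetric about the origin. We use Ville's inequality for nonnegative supermartingales and the following facts.
\begin{enumerate}
\item[(F1)] If $\bM\preceq\bM'$ and $\cK$ is admissible, then $\cN(\mathbf 0,\bM)(\cK)\ge\cN(\mathbf 0,\bM')(\cK)$ \cite{And}.
\item[(F2)] Let $\g\sim\cN(\mathbf 0,\bI)$ in $\R^d$ and $s\ge0$. Then $\Pr[\|\g\|_2>\sqrt d+s]\le e^{-s^2/2}$. If $\Pr[\g\in\cK]\ge1/2$, then $\Pr[\mathrm{dist}(\g,\cK)>s]\le e^{-s^2/2}$ \cite{BLM}. A scalar standard Gaussian $z$ has $\Pr[|z|\le s]\le s$.
\item[(F3)] Independent random matrices with $\mathbf 0\preceq\mathbf X_q\preceq\bI$ satisfy
\[
\E\operatorname{tr}\exp\Big(\sum_q\mathbf X_q\Big)\le\operatorname{tr}\exp\Big((e-1)\sum_q\E\mathbf X_q\Big)
\]
\cite[Lemmas 3.4 and 5.8]{Tropp}.
\item[(F4)] We have $|\mu''|\le\mu'\le1/4$, and hence $\mu'(z)\le e^{|z-z'|}\mu'(z')$.
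\end{enumerate}

\begin{lemma}\label{l:mart}
Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration, and let $\bar X_t$ be the conditional mean of $X_t$ given the past. With probability at least $1-e^{-L}$, $\sum_t\bar X_t\le2\sum_tX_t+2L$.
\end{lemma}
\begin{proof}
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E\exp(\sum_t(\bar X_t/2-X_t))\le1$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{l:gauss}
If $\g\sim\cN(\mathbf 0,\bM^{-1})$, then with probability at least $1-e^{-L}$, $|\g^\top\phi(\tau)|\le\nu\|\phi(\tau)\|_{\bM^{-1}}$ for all $\tau\in\Gamma$.
\end{lemma}
\begin{proof}
If $H\le d$, a union bound gives failure probability at most $2(SA)^He^{-2HL}\le e^{-L}$. Otherwise, (F2) gives $\|\g\|_{\bM}\le\sqrt d+\sqrt{2L}\le\nu$ with the required probability, and we apply the Cauchy--Schwarz inequality.
\end{proof}

The next lemma compares centered Bernoulli noise with a Gaussian, by the classical symmetrization method.

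\begin{lemma}\label{l:compare}
There is an absolute constant $C_1\ge2$ with the following property. Let $\cK\subseteq\R^d$ be admissible with $\cN(\mathbf 0,\bI)(\cK)\ge1/2$. Then $\cK$ contains the Euclidean ball of radius $1/2$. Moreover, let $y_1,\dots,y_n$ be independent Bernoulli variables, and let $\x_1,\dots,\x_n$ be fixed vectors with $\|\x_q\|_2\le1$ and $\sum_q\operatorname{Var}(y_q)\x_q\x_q^\top\preceq2\bI$. Then for every $p\ge\max\{2,\log d\}$,
\[
\Pr\Big[\sum_q(y_q-\E y_q)\x_q\notin\tfrac12C_1p\,\cK\Big]\le e^{-p}.
\]
\end{lemma}
\begin{proof}
The set $\cK$ has positive measure, so the origin is an interior point. Its gauge is therefore a seminorm, and $\|\x\|_\cK=\sup_{\mathbf a\in\cK^\circ}\mathbf a^\top\x$, where $\cK^\circ$ is the polar set. Let $\g\sim\cN(\mathbf 0,\bI)$. Every nonzero $\mathbf a\in\cK^\circ$ satisfies $1/2\le\Pr[|\mathbf a^\top\g|\le1]\le1/\|\mathbf a\|_2$. Thus $\|\x\|_\cK\le2\|\x\|_2$, which is the first claim. By (F2), $\Pr[\|\g\|_\cK>1+2s]\le e^{-s^2/2}$, and so $(\E\|\g\|_\cK^p)^{1/p}\le c\sqrt p$.

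Let $\mathbf Z:=\sum_q(y_q-\E y_q)\x_q$. Take independent copies $y_q'$ and independent standard Gaussians $z_q$, and put $\chi_q:=|y_q-y_q'|\in\{0,1\}$. The variable $y_q-y_q'$ has the same law as $\operatorname{sign}(z_q)\chi_q$. Jensen's inequality, applied first to the $y_q'$ and then to the $|z_q|$, gives
\[
\E\|\mathbf Z\|_\cK^p\le\E\Big\|\sum_q\operatorname{sign}(z_q)\chi_q\x_q\Big\|_\cK^p\le\Big(\frac\pi2\Big)^{p/2}\E\Big\|\sum_qz_q\chi_q\x_q\Big\|_\cK^p .
\]
Given the $\chi_q$, the last sum is Gaussian with covariance $\bM:=\sum_q\chi_q\x_q\x_q^\top$. By (F1), the last expectation is at most $\E\|\bM\|_{op}^{p/2}\cdot\E\|\g\|_\cK^p$.

Since $\E\chi_q=2\operatorname{Var}(y_q)$, we have $\E\bM\preceq4\bI$, and (F3) yields $\E e^{\|\bM\|_{op}}\le de^7$. Using $x^{p/2}\le p^{p/2}e^x$ we get $(\E\|\bM\|_{op}^{p/2})^{1/p}\le e^5\sqrt p$. Altogether $(\E\|\mathbf Z\|_\cK^p)^{1/p}\le c'p$, and Markov's inequality gives $\Pr[\|\mathbf Z\|_\cK>ec'p]\le e^{-p}$.
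\end{proof}

\section{Regret Analysis of Algorithm~\ref{alg}}\label{s:regret}
We prove Theorems~\ref{t:main} and~\ref{t:sd} together. Thus either $m=\min\{S,H\}$, or Assumption~\ref{a:sd} holds and $m=1$. For $t\in\cI_k$ define
\[
\Delta_k(\pi):=\max_{\pi'\in\Pi}\E^{\pi'}[\hr_k]-\E^\pi[\hr_k],\qquad
\Omega_t:=\max_{\pi\in\Pi}\big\{40\,\E^\pi[b_t]-\Delta_k(\pi)\big\}\in[0,40].
\]
Let $\bar\Omega_t$ be the average of $\Omega_t$ over $(\g_t,\g_t')$, with the first $t-1$ episodes held fixed. We also record that \eqref{e:newton} and $\bS^{(k)}\succeq\bI/(8B^2)$ imply
\begin{equation}\label{e:wnorm}
\|\widehat\w_k\|_2\le B+8B^2N .
\end{equation}

\subsection{Concentration Lemmas for the Transitions}
A \emph{history} is a prefix of a trajectory. It may be empty, end in a state, or end in an action. Let $W_k$ be the optimal value function on histories for the reward $\hr_k$ and the true dynamics:
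\[
W_k(\tau_H)=\hr_k(\tau_H),\qquad W_k(\tau_{h-1},s)=\max_aW_k(\tau_{h-1},s,a),\qquad W_k(\tau_h)=\sum_s\Pr(s|s_h,a_h)W_k(\tau_h,s).
\]
The last equation is for $1\le h<H$, and $W_k(\emptyset)=\sum_s\rho(s)W_k(s)=\max_\pi\E^\pi[\hr_k]$. Define
\[
\cF_k:=\{W_k(\tau_h,\cdot):\tau\in\Gamma,\ 1\le h<H\}\subseteq[0,1]^\cS .
\]

\begin{lemma}\label{l:trans}
Fix $k$. With probability at least $1-2e^{-L}$ the following holds for all $t\in\cI_k$ and all $(s,a)$ with $n:=N_t(s,a)\ge1$. Writing $p=\Pr(\cdot|s,a)$ and $\hp=\widehat\Pr_t(\cdot|s,a)$,
\begin{align}
|\hp f-pf|&\le\eta\,\hp(f-pf)^2+\frac{5mL}{\eta n}&&\text{for all }f\in\cF_k,\label{e:T1}\\
|\hp f-pf|&\le\frac1{16}\,\hp(f-pf)^2+\frac{80SL}{n}&&\text{for all }f\in[0,1]^\cS.\label{e:T2}
\end{align}
\end{lemma}
\begin{proof}
Condition on the earlier epochs, which fixes $\cF_k$. We may generate the successors of each pair $(s,a)$ in epoch $k$ by reading an i.i.d.\ sequence $s_1',s_2',\dots\sim p$ in order.

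Let $\theta\in(0,1/2]$ and $M\ge1$. Suppose that a class $\cF\subseteq[0,1]^\cS$ has a $1/(NH)$-net in the supremum norm consisting of at most $e^{2ML}$ elements of $[0,1]^\cS$. For $f$ in the net put $X_i=f(s_i')-pf$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, both processes $\exp(\sum_{i\le n}(\pm\theta X_i-\theta^2X_i^2))$ are supermartingales. Apply Ville's inequality and a union bound. Outside an event of probability $2SAe^{-2L}\le e^{-L}$, for all pairs $(s,a)$, all $n$ and all $f$ in the net,
\[
|\hp f-pf|\le\theta\,\hp(f-pf)^2+\frac{(2M+2)L}{\theta n}.
\]
Passing from the net to $\cF$ costs at most $(2+4\theta)/(NH)\le2/(\theta n)$, because $n\le NH$. So the inequality holds on $\cF$ with $5ML$ in place of $(2M+2)L$.

A grid shows that $M=S$ is valid for $[0,1]^\cS$. Taking $\theta=1/16$ gives \eqref{e:T2}. For \eqref{e:T1} take $\theta=\eta$. It remains to check that $M=m$ is valid for $\cF_k$. As $|\cF_k|\le H(SA)^H\le e^{HL}$, the choice $M=\min\{S,H\}$ is always valid.

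Under Assumption~\ref{a:sd}, $W_k(\tau_h,\cdot)$ depends on $\tau_h$ only through $h$ and $x=\sum_{j\le h}\widehat\w_k^\top\phi_j(s_j,a_j)$. By backward induction it is $1/4$-Lipschitz in $x$. Completing two prefixes with the same suffix shows that, for fixed $h$, the values of $x$ lie in an interval of length $2\|\widehat\w_k\|_2$. By \eqref{e:wnorm} there is a net of size at most $H(1+2NH\|\widehat\w_k\|_2)\le e^{2L}$. So $M=1$ is valid.
\end{proof}

The next lemma transfers expectations between the true and the empirical dynamics without losing a factor of $H$.

\begin{lemma}\label{l:sim}
Suppose that \eqref{e:T1} and \eqref{e:T2} hold at episode $t\in\cI_k$. Then for every $\pi\in\Pi$,
\begin{align}
|\hE_t^\pi[\hr_k]-\E^\pi[\hr_k]|&\le\tfrac12\Delta_k(\pi)+\eta+\tfrac32\hE_t^\pi[\xi_t],\label{e:S1}\\
|\hE_t^\pi[b_t]-\E^\pi[b_t]|&\le\tfrac12\E^\pi[b_t]+\eta+\tfrac32\hE_t^\pi[\xi_t],\label{e:S2}\\
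\hE_t^\pi[\xi_t]&\le3\E^\pi[\xi_t]+2\eta.\label{e:S3}
\end{align}
\end{lemma}
\begin{proof}
Let $(u,W)$ be one of the pairs $(\hr_k,W_k)$, $(1-b_t,1)$ and $(1-\xi_t,1)$. Let $U$ assign to each history the expected value of $u$ when that history is continued using $\pi$ and the true dynamics. Put $D:=W-U$. Both $U$ and $D$ take values in $[0,1]$. In all three cases $W(\tau_h,\cdot)$ satisfies \eqref{e:T1}, since constant functions do so trivially. For a sign $\varsigma\in\{\pm1\}$ define
\[
\Phi(U,D):=\varsigma U+4\eta U(1-U)+\tfrac14D(2-D).
\]
On $[0,1]^2$ this function is concave, its partial derivatives satisfy $|\Phi_U|\le9/8$ and $0\le\Phi_D\le1/2$, and
\begin{equation}\label{e:phi}
\varsigma U\le\Phi(U,D)\le\varsigma U+\eta+D/2 .
\end{equation}
We follow $\Phi$ along a trajectory generated by $\pi$ and $\widehat\Pr_t$.

When the initial state or an action is drawn, the conditional mean of $U$ is unchanged and that of $D$ does not increase. By concavity and monotonicity in $D$, the conditional mean of $\Phi$ does not increase.

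Now consider the transition out of $\tau_h$, where $n=N_t(s_h,a_h)\ge1$. Let $p$ and $\hp$ be the true and empirical laws of the next state. Put $X:=U(\tau_h,\cdot)-U(\tau_h)$ and $Y:=D(\tau_h,\cdot)-D(\tau_h)$. Then $pX=pY=0$ and $X+Y=W(\tau_h,\cdot)-W(\tau_h)$. As $\Phi$ is quadratic, its expected increment is exactly
\[
\Phi_U\,\hp(X+Y)+(\Phi_D-\Phi_U)\,\hp Y-4\eta\,\hp X^2-\tfrac14\hp Y^2 .
\]
Apply \eqref{e:T1} to $W(\tau_h,\cdot)$ and \eqref{e:T2} to $D(\tau_h,\cdot)$. The first two terms are then at most
\[
2\eta\,\hp(X+Y)^2+\frac{10mL}{\eta n}+\frac18\hp Y^2+\frac{160SL}{n}\le4\eta\,\hp X^2+\Big(4\eta+\frac18\Big)\hp Y^2+\frac\lambda{2n}.
\]
Since $\eta\le1/32$, the expected increment is at most $\lambda/(2n)$.

Let $T$ be the first $h\le H-1$ with $\sum_{j\le h}\lambda/N_t(s_j,a_j)\ge1$, and let $T=H$ if there is none. Stop at the history $\tau_T$. The transitions made so far all have positive counts, and $\sum_{j<T}\lambda/N_t(s_j,a_j)\le\xi_t(\tau)$. Optional stopping and \eqref{e:phi}, used with both signs, give
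\begin{equation}\label{e:stop}
\big|\hE_t^\pi[U(\tau_T)]-\E^\pi[u]\big|\le\eta+\tfrac12D(\emptyset)+\tfrac12\hE_t^\pi[\xi_t].
\end{equation}
In the three cases $D(\emptyset)$ equals $\Delta_k(\pi)$, $\E^\pi[b_t]$ and $\E^\pi[\xi_t]$ respectively. We always have $|U(\tau_T)-u(\tau)|\le\mathbf 1\{T<H\}\le\xi_t(\tau)$, which gives \eqref{e:S1} and \eqref{e:S2}. In the third case $U(\tau_T)=u(\tau)$, because $T<H$ forces $\xi_t=1$ on every continuation of $\tau_T$. Rearranging \eqref{e:stop} then gives \eqref{e:S3}.
\end{proof}

\begin{lemma}\label{l:plan}
Under the hypothesis of Lemma~\ref{l:sim},
$\;\Omega_t+\Delta_k(\pi^{(t)})\le2300\big(\eta+\E^{\pi^{(t)}}[b_t+\xi_t]\big)$.
\end{lemma}
\begin{proof}
Let $J(\pi):=\hE_t^\pi[\widetilde\mu_t]-W_k(\emptyset)$. By \eqref{e:S1}, \eqref{e:S2} and $200\ge\frac32\cdot121$, every $\pi$ satisfies
\[
\tfrac32\big(40\E^\pi[b_t]-\Delta_k(\pi)\big)-121\eta\le J(\pi)\le-\tfrac12\Delta_k(\pi)+180\E^\pi[b_t]+382\hE_t^\pi[\xi_t]+121\eta .
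\]
The left inequality and the choice of $\pi^{(t)}$ give $J(\pi^{(t)})\ge\frac32\Omega_t-122\eta$. Combining this with the right inequality and \eqref{e:S3},
\[
\tfrac32\Omega_t+\tfrac12\Delta_k(\pi^{(t)})\le180\E^{\pi^{(t)}}[b_t]+1146\E^{\pi^{(t)}}[\xi_t]+1007\eta.
\]
The claim follows because $\Omega_t\ge0$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:mle}}
This is the usual exponential-moment argument for likelihoods; see \cite{Zhang}.
\begin{proof}
Write $z=\w^\top\phi^{(q)}$ and $z_\star=\w_\star^\top\phi^{(q)}$. Since $\psi''=\mu'$,
\[
G_q(\w):=\frac{\psi(z)+\psi(z_\star)}2-\psi\Big(\frac{z+z_\star}2\Big)\ge\frac{\sigma_q(\w)}8(z-z_\star)^2 .
\]
Given the past and $\tau^{(q)}$, the mean of $e^{sy^{(q)}}$ is $e^{\psi(z_\star+s)-\psi(z_\star)}$. Hence, for fixed $\w$, the variable $\exp(G_q(\w)-\frac12[\ell_q(\w)-\ell_q(\w_\star)])$ has conditional mean one. Whether $q$ is a pilot episode is decided without $y^{(q)}$. So the running product of these variables is a martingale, both over all episodes and over pilot episodes.

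The ball has a $1/N$-net of size at most $(1+2BN)^d\le e^{dL}$. By Ville's inequality, with probability at least $1-2e^{-L}$, all net points $\w$ and all the sets $Q$ in the lemma satisfy
\[
\sum_{q\in Q}G_q(\w)\le\frac12\sum_{q\in Q}[\ell_q(\w)-\ell_q(\w_\star)]+(d+1)L .
\]
The functions $G_q$ and $\ell_q/2$ are $1/2$-Lipschitz, so this extends to the whole ball with an additional $1$ on the right. For a fit, the sum on the right is at most $1$. Thus $\sum_{q\in Q}G_q(\w)\le3dL\le\beta^2/8$, which proves \eqref{e:mle}.

Finally, $\sigma_q\ge1/\kappa$ on the ball and $\|\w-\w_\star\|_2\le2B$. So each of the two squared norms in the lemma is at most $\frac12+\frac12$.
\end{proof}

\subsection{Accuracy of the Reward Estimates}
Fix $k<K$. Let $\cG_k$ be the $\sigma$-field generated by everything up to the end of epoch $k$, except for the labels of the episodes in $\cJ_k$. No decision in the epoch uses these labels, so we may draw them after it ends. Given $\cG_k$, they are therefore independent Bernoulli variables with means $r(\tau^{(q)})$.

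\begin{lemma}\label{l:dom}
Let $\cK$ be an admissible set, determined by $\cG_k$, with $\cN(\mathbf 0,(\bS^{(k)})^{-1})(\cK)\ge1/2$. Then
$\Pr[\cE_1\cap\{\widehat\w_{k+1}-\w_\star\notin\alpha\cK\}]\le e^{-L}$.
\end{lemma}
\begin{proof}
Write $\bS=\bS^{(k)}$, $\bL=\bL_{2^k}$, $v_q=v_q(\tau^{(q)})$ and $\widetilde\be=\widetilde\w_k-\w_\star$. All sums run over $q\in\cJ_k$. By the mean value theorem, $\mu(\widetilde\w_k^\top\phi^{(q)})-r(\tau^{(q)})=\bar v_q\,\widetilde\be^\top\phi^{(q)}$, where $\bar v_q$ is a value of $\mu'$ between the two logits. Substituting this and $\widetilde\be=\bS^{-1}\bS\widetilde\be$ into \eqref{e:newton} gives $\widehat\w_{k+1}-\w_\star=\mathbf Z+\mathbf Z'$, where
\[
\mathbf Z:=\bS^{-1}\sum_q\big(y^{(q)}-r(\tau^{(q)})\big)\phi^{(q)},\qquad
\mathbf Z':=\bS^{-1}\Big[\bL\widetilde\be+\sum_q(v_q-\bar v_q)(\widetilde\be^\top\phi^{(q)})\phi^{(q)}\Big].
\]

Suppose that $\cE_1$ holds. A sealed episode has $\|\phi^{(q)}\|_{\bL^{-1}}\le\|\phi^{(q)}\|_{\bL_q^{-1}}\le\gamma$. By Lemma~\ref{l:mle}, both $\widetilde\w_k^\top\phi^{(q)}$ and $\bar\w_q^\top\phi^{(q)}$ are within $\gamma$ of $\w_\star^\top\phi^{(q)}$. Since $\gamma\le1/800$, (F4) gives
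\begin{equation}\label{e:slopes}
|v_q-\bar v_q|\le3\gamma v_q,\qquad v_q\le2\sigma_q(\widetilde\w_k),\qquad\mu'(\w_\star^\top\phi^{(q)})\le2v_q .
\end{equation}
Because $\sum_qv_q\phi^{(q)}\phi^{(q)\top}\preceq\bS$, any scalars $c_q$ satisfy $\|\sum_qc_qv_q\phi^{(q)}\|_{\bS^{-1}}^2\le\sum_qv_qc_q^2$. Together with $\bL\preceq\bS$, \eqref{e:slopes} and \eqref{e:mle}, this yields
\[
\|\mathbf Z'\|_{\bS}\le\|\widetilde\be\|_{\bL}+3\gamma\Big(\sum_qv_q(\widetilde\be^\top\phi^{(q)})^2\Big)^{1/2}\le1+3\sqrt2\,\gamma\beta\le2 .
\]
The set $\bS^{1/2}\cK$ has standard Gaussian measure at least $1/2$. By the first part of Lemma~\ref{l:compare}, $\mathbf Z'\in4\cK\subseteq\frac\alpha2\cK$.

Next, the event that the last inequality in \eqref{e:slopes} holds for all $q\in\cJ_k$ belongs to $\cG_k$ and contains $\cE_1$. On this event, conditionally on $\cG_k$, Lemma~\ref{l:compare} applies to $\bS^{1/2}\cK$ with $\x_q=\bS^{-1/2}\phi^{(q)}$ and $p=L$. Indeed, $\|\x_q\|_2\le\gamma$ and the variance of $y^{(q)}$ is $\mu'(\w_\star^\top\phi^{(q)})$. So $\mathbf Z\in\frac\alpha2\cK$ with conditional probability at least $1-e^{-L}$. Convexity of $\cK$ completes the proof.
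\end{proof}

We now choose $\cK$ so that membership in it expresses accuracy under every policy.

\begin{lemma}\label{l:est}
Let $\eps_k:=\min_{t\in\cI_k}\bar\Omega_t$. The probability that $\cE_1$ holds and the following inequality fails is at most $e^{-L}$:
\begin{equation}\label{e:est}
\E^\pi\big[|\hr_{k+1}-r|\big]\le\tfrac18\Delta_k(\pi)+\tfrac12\eps_k\qquad\text{for all }\pi\in\Pi .
\end{equation}
\end{lemma}
\begin{proof}
Let $t$ be the first episode that attains the minimum. Define $\cT:=\{\tau:\|\phi(\tau)\|_{\bL_t^{-1}}\le4\nu\gamma\}$. Let $\cK$ be the set of all $\x\in\R^d$ such that
\[
\alpha|\x^\top\phi(\tau)|\le1\ \text{ for all }\tau\in\cT,\qquad
40\alpha\,\E^\pi\big[\mathbf 1_\cT\,v_t\,|\x^\top\phi|\big]\le\Delta_k(\pi)+4\eps_k\ \text{ for all }\pi\in\Pi .
\]
This set is admissible and is determined by $\cG_k$.

Condition on $\cG_k$ and draw fresh independent vectors $\g\sim\cN(\mathbf 0,\bS_t^{-1})$ and $\g'\sim\cN(\mathbf 0,\bL_t^{-1})$. Let $b$ and $\Omega$ be $b_t$ and $\Omega_t$ computed with these vectors. The mean of $\Omega$ is $\eps_k$. By Markov's inequality and Lemma~\ref{l:gauss}, with probability at least $3/4-e^{-L}\ge1/2$ we have both $\Omega\le4\eps_k$ and
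\[
\alpha|\g^\top\phi(\tau)|\le\alpha\nu\|\phi(\tau)\|_{\bS_t^{-1}}\le4\alpha\nu^2\gamma\le1\qquad\text{for all }\tau\in\cT .
\]
In that case $b\ge\alpha\mathbf 1_\cT v_t|\g^\top\phi|$ by \eqref{e:b}, and so $\g\in\cK$. Since $\bS^{(k)}\succeq\bS_t$, (F1) shows that $\cK$ satisfies the hypothesis of Lemma~\ref{l:dom}. It therefore suffices to prove \eqref{e:est} when $\cE_1$ holds and $\widehat\be:=\widehat\w_{k+1}-\w_\star\in\alpha\cK$.

For $\tau\in\cT$ we then have $|\widehat\be^\top\phi(\tau)|\le1$ and $|(\bar\w_t-\w_\star)^\top\phi(\tau)|\le4\nu\gamma\le1/(\alpha\nu)\le1/32$. By (F4), $|\hr_{k+1}-r|\le3v_t|\widehat\be^\top\phi|$ on $\cT$. Hence
\[
\E^\pi\big[\mathbf 1_\cT|\hr_{k+1}-r|\big]\le\tfrac3{40}\big(\Delta_k(\pi)+4\eps_k\big).
\]
For $\tau\notin\cT$, the Gaussian $\g'^\top\phi(\tau)$ has standard deviation larger than $4\nu\gamma$. So its absolute value exceeds $2\nu\gamma$, which forces $b(\tau)=1$, with probability at least $1/2$. Averaging the inequality $40\E^\pi[b]-\Delta_k(\pi)\le\Omega$ over $(\g,\g')$ gives
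\[
\E^\pi[1-\mathbf 1_\cT]\le\tfrac1{20}\big(\Delta_k(\pi)+\eps_k\big).
\]
Since $|\hr_{k+1}-r|\le1$, adding the last two displays proves \eqref{e:est}.
\end{proof}

\subsection{The Good Event and Its Properties}
Let $\cE_{\mathsf{good}}$ be the intersection of $\cE_1$ with the following events.
\begin{itemize}
\item[$\cE_2$:] For all $t$ and $\tau$, $|\g_t^\top\phi(\tau)|\le\nu\|\phi(\tau)\|_{\bS_t^{-1}}$ and $|\g_t'^\top\phi(\tau)|\le\nu\|\phi(\tau)\|_{\bL_t^{-1}}$.
\item[$\cE_3$:] The conclusion of Lemma~\ref{l:trans} holds in every epoch.
\item[$\cE_4$:] For every $k$, with sums over $t\in\cI_k$,
\[
\sum_t\bar\Omega_t\le2\sum_t\Omega_t+80L,\qquad\sum_t\E^{\pi^{(t)}}[b_t+\xi_t]\le2\sum_t(b_t+\xi_t)(\tau^{(t)})+4L .
\]
\item[$\cE_5$:] Inequality \eqref{e:est} holds for every $k<K$.
\end{itemize}

\begin{lemma}\label{l:good}
We have $\Pr[\cE_{\mathsf{good}}]\ge1-\delta$. There is an absolute constant $c\ge1$ such that on $\cE_{\mathsf{good}}$, for every $k$,
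\begin{equation}\label{e:Psi}
\sum_{t\in\cI_k}\big(\bar\Omega_t+\Delta_k(\pi^{(t)})\big)\le\Psi:=c\Big[L^2\sqrt{(d\min\{d,H\}+mSA)N}+L^6\kappa d^4+L^2S^2A\Big].
\end{equation}
\end{lemma}
\begin{proof}
Use Lemmas~\ref{l:mle}, \ref{l:gauss}, \ref{l:trans}, \ref{l:mart} and~\ref{l:est} for the five events in turn. Lemma~\ref{l:mart} is applied to $\Omega_t/40$ and to $(b_t+\xi_t)(\tau^{(t)})/2$; in the second application the past includes $\g_t$ and $\g_t'$. The total failure probability is at most $(2+2N+5K)e^{-L}\le9Ne^{-L}\le\delta$.

By $\cE_4$ and Lemma~\ref{l:plan}, the left side of \eqref{e:Psi} is at most
\[
c'\Big(L+N\eta+\sum_{t\in\cI_k}b_t(\tau^{(t)})+\sum_{t\in\cI_k}\xi_t(\tau^{(t)})\Big),
\]
and $N\eta\le\sqrt{mSAN}$. It remains to bound the two sums. All of our design matrices lie between $\bI/(8B^2)$ and $(N+1/(8B^2))\bI$, so their log-determinants differ by at most $d\log(1+8B^2N)\le2dL$. We use the identity $\det(\bM+\x\x^\top)=(1+\|\x\|_{\bM^{-1}}^2)\det\bM$ and the inequality $\min\{1,x\}\le2\log(1+x)$ for $x\ge0$.

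\emph{Pilot episodes.} Each one increases $\log\det\bL_t$ by at least $\gamma^2/(4\kappa\beta^2)$. So there are at most $8\kappa\alpha^2\beta^6dL\le c'\kappa d^4L^6$ of them, and each has $b_t\le1$.

\emph{Sealed episodes.} On $\cE_2$ we have $|\g_t'^\top\phi^{(t)}|\le\nu\gamma$, so the second summand in \eqref{e:b} vanishes at $\tau^{(t)}$. Put $x_t:=v_t(\tau^{(t)})\|\phi^{(t)}\|^2_{\bS_t^{-1}}\le1$. The matrices $\bS_t$ increase within the epoch, so $\sum_{t\in\cJ_k}x_t\le4dL$. Using $\cE_2$, $v_t\le1/4$ and the Cauchy--Schwarz inequality,
\[
\sum_{t\in\cJ_k}b_t(\tau^{(t)})\le\frac{\alpha\nu}2\sum_{t\in\cJ_k}\sqrt{x_t}\le\alpha\nu\sqrt{dLN}=2C_1L^2\sqrt{d\min\{d,H\}N}.
\]

\emph{Transition bonuses.} Let $n_t(s,a)$ be the number of transitions out of $(s,a)$ in episode $t$. As $\lambda\ge1$,
\[
\xi_t(\tau^{(t)})\le\lambda\sum_{(s,a):\,n_t(s,a)\ge1}\min\Big\{1,\frac{n_t(s,a)}{N_t(s,a)}\Big\}.
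\]
For a fixed pair, the first episode of the epoch that uses it contributes $1$. Each later one contributes at most $2\log(1+n_t(s,a)/N_t(s,a))$, and these terms telescope to at most $2\log(NH)$. Since $m\le S$,
\[
\sum_{t\in\cI_k}\xi_t(\tau^{(t)})\le2L\lambda SA\le c'L^2\big(\sqrt{mSAN}+S^2A\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{t:main} and~\ref{t:sd}}
\begin{proof}
Assume that $\cE_{\mathsf{good}}$ holds and put $e_k:=2\Psi/2^{k-1}$. We show by induction that, for every $k\le K$,
\begin{equation}\label{e:ind}
\E^\pi\big[|\hr_k-r|\big]\le\tfrac14\Delta(\pi)+e_k\qquad\text{for all }\pi\in\Pi .
\end{equation}
This holds for $k=1$ because $e_1\ge1$. Suppose that it holds for $k$. Then every $\pi$ satisfies
\[
V_\star-\tfrac54\Delta(\pi)-e_k\le\E^\pi[\hr_k]\le V_\star-\tfrac34\Delta(\pi)+e_k .
\]
In particular $|\max_\pi\E^\pi[\hr_k]-V_\star|\le e_k$, and therefore
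\begin{equation}\label{e:gaps}
\tfrac34\Delta(\pi)-2e_k\le\Delta_k(\pi)\le\tfrac54\Delta(\pi)+2e_k .
\end{equation}
If $k<K$, then $|\cI_k|=2^{k-1}$, and \eqref{e:Psi} gives $\eps_k\le e_k/2$. By \eqref{e:est} and \eqref{e:gaps},
\[
\E^\pi\big[|\hr_{k+1}-r|\big]\le\tfrac5{32}\Delta(\pi)+\tfrac14e_k+\tfrac14e_k\le\tfrac14\Delta(\pi)+e_{k+1}.
\]
This completes the induction, so \eqref{e:gaps} holds in every epoch. Its left inequality and \eqref{e:Psi} give
\[
\sum_{t\in\cI_k}\Delta(\pi^{(t)})\le\tfrac43\big(\Psi+2|\cI_k|e_k\big)\le7\Psi .
\]
Summing over the $K\le2L$ epochs proves \eqref{e:main}.
\end{proof}

\section{A Dynamic Program for the Planning Step}\label{s:dp}
\begin{proof}[Proof of Proposition~\ref{p:dp}]
A fit minimizes a convex $N$-Lipschitz function over a ball of radius $B$ to accuracy $1$. Projected gradient descent does this in $O(1+B^2N^2)$ steps. The remaining operations, apart from Step~2, are linear algebra in dimension $d$ and counting.

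For Step~2 define vectors in $\R^5$ by
\[
\mathbf c_h(s,a):=\Big(\widehat\w_k^\top\phi_h,\ \bar\w_t^\top\phi_h,\ \g_t^\top\phi_h,\ \g_t'^\top\phi_h,\ \mathbf 1\{h<H\}\min\{1,\lambda/N_t(s,a)\}\Big),
\]
where $\phi_h=\phi_h(s,a)$. Then $\widetilde\mu_t(\tau)=F(\sum_h\mathbf c_h(s_h,a_h))$ for
\[
F(\x):=\mu(x_1)+120\min\Big\{1,\ \alpha\mu'(x_2)|x_3|+\Big(\frac{|x_4|}{\nu\gamma}-1\Big)_+\Big\}+200\min\{1,x_5\}.
\]
Where the first minimum is below $1$, its derivative in $x_2$ has absolute value $\alpha|\mu''(x_2)||x_3|\le1$, by (F4). Its Lipschitz constants in $x_3$ and $x_4$ are at most $\alpha/4$ and $1/(\nu\gamma)$. So $F$ is $(600/\gamma)$-Lipschitz in the supremum norm.

Round every coordinate of every $\mathbf c_h(s,a)$ to the nearest multiple of $\eps:=\eta\gamma/(1200H)$. This changes the reward of each trajectory by at most $\eta/2$. An optimal policy for the rounded reward therefore meets the requirement of Step~2. Such a policy is found by backward induction over the reachable triples consisting of the step, the state and the rounded partial sum.

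It remains to count these triples. For fixed $h$ and any vector $\x$, the partial sums $\sum_{j\le h}\x^\top\phi_j(s_j,a_j)$ lie in an interval of length $2\max_\tau|\x^\top\phi(\tau)|$, as in the proof of Lemma~\ref{l:trans}. The event $\cE_2$ has probability at least $1-\delta$, and on it this maximum is at most $3\nu B$ for $\x\in\{\g_t,\g_t'\}$. Together with \eqref{e:wnorm}, this shows that each of the five partial sums lies in an interval of length $\zeta:=H+6\nu B+16B^2N$. There are thus at most $HS(\zeta/\eps+H+1)^5$ triples, which is polynomial in the stated quantities.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}\label{s:lower}
\subsection{Additional Technical Results}
Consider the following game with $S_0$ contexts and $A_0\ge2$ arms. Independently for each context, one arm is \emph{planted} uniformly at random. Every context--arm pair then receives an independent infinite tape of outcomes. The tape has law $\mathsf T_1$ if the arm is planted and $\mathsf T_0$ otherwise. In each of $N$ rounds a context is drawn uniformly and independently. The learner pulls at most one of its arms and reads the next entry of that tape.

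\begin{lemma}\label{l:plant}
Suppose that $N\ge S_0A_0$ and let $n:=\lceil16N/(S_0A_0)\rceil$. If the laws of the first $n$ entries under $\mathsf T_0$ and $\mathsf T_1$ are within total variation distance $1/8$, then the expected number of rounds in which a planted arm is pulled is at most $3N/4$.
\end{lemma}
\begin{proof}
Fix a context $s$ and condition on the sequence of contexts. Let $N_s$ be the number of occurrences of $s$, and let $T_a$ be the number of pulls of $(s,a)$. Write $\E_a$ for expectation when $a$ is planted at $s$, and $\E_0$ when all tapes at $s$ have law $\mathsf T_0$.

Couple these two experiments so that the first $n$ entries of the tape of $(s,a)$ agree with probability at least $7/8$ and all other randomness is shared. If the entries agree and $T_a\le n$ in the null experiment, the two runs coincide. By Markov's inequality,
\[
\E_a[T_a]\le\E_0[T_a]+N_s\big(1/8+\E_0[T_a]/n\big).
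\]
Since $\sum_a\E_0[T_a]\le N_s$, the average over $a$ is at most $N_s/2+N_s/8+N_s^2/(A_0n)$. The binomial variable $N_s$ has $\E[N_s^2]\le2(N/S_0)^2$. So the expectation of this bound is at most $3N/(4S_0)$. Now sum over $s$.
\end{proof}

For $\bu\in\{\pm1\}^\ell$ and $\eps\in(0,1/2]$, define a distribution on $[\ell]\times\{\pm1\}$ by
\[
p_\bu(i,z):=\frac{1+\eps zu_i}{2\ell}.
\]

\begin{lemma}\label{l:code}
Suppose that $\ell\ge128$ and $n\eps^2\le\ell/64$. There are distributions $\mathsf Q_0,\mathsf Q_1$ on $\{\pm1\}^\ell$ such that
\begin{enumerate}
\item[(i)] $\x^\top\bu\le\ell/2$ for all $\x\in\operatorname{supp}\mathsf Q_1$ and $\bu\in\operatorname{supp}\mathsf Q_0$;
\item[(ii)] the mixtures $\E_{\bu\sim\mathsf Q_0}[p_\bu^{\otimes n}]$ and $\E_{\bu\sim\mathsf Q_1}[p_\bu^{\otimes n}]$ are within total variation distance $1/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar p$ be the average of $p_\bu^{\otimes n}$ over uniform $\bu$. For every outcome sequence $\omega$, Jensen's inequality gives
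\[
\bar p(\omega)\ge\exp\big(\E_\bu\log p_\bu^{\otimes n}(\omega)\big)=(2\ell)^{-n}(1-\eps^2)^{n/2}.
\]
Also $\sum_\omega p_\bu^{\otimes n}(\omega)^2=(2\ell)^{-n}(1+\eps^2)^n$ for every $\bu$.

Draw $M=\lceil e^{\ell/16}\rceil$ independent uniform words. Let $\mathsf Q_1$ be their empirical distribution and $\bar p_1$ the corresponding mixture. The mean of $\bar p_1$ is $\bar p$, so
\[
\E\big[\chi^2(\bar p_1\|\bar p)\big]=\sum_\omega\frac{\operatorname{Var}(\bar p_1(\omega))}{\bar p(\omega)}\le\frac{(1+\eps^2)^n}{M(1-\eps^2)^{n/2}}\le\frac{e^{2n\eps^2}}M\le e^{-\ell/32}.
\]
Fix words for which the divergence is at most $e^{-\ell/32}$. Then $\bar p_1$ and $\bar p$ are within total variation distance $\frac12e^{-\ell/64}$.

By Hoeffding's inequality, a uniform $\bu$ has inner product greater than $\ell/2$ with one of these words with probability at most $Me^{-\ell/8}\le2e^{-\ell/16}$. Let $\mathsf Q_0$ be the uniform distribution conditioned on the complementary event. Then (i) holds, and the distance in (ii) is at most $\frac12e^{-2}+2e^{-8}<1/8$.
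\end{proof}

\subsection{The Proof}
\begin{proof}[Proof of Theorem~\ref{t:lower}]
We give three constructions. Each fixes $\rho$ and $\phi$ and draws $(\Pr,\w_\star)$ from a prior, so it suffices to bound the regret averaged over that prior. Unused states are unreachable. Let $\be_1$ be the first coordinate vector and let $c_0:=\mu(1)-1/2$, so that $\mu(z)=1/2+c_0z$ for $z\in\{-1,0,1\}$.

\paragraph{Part I: A bound of order $\sqrt{SAN}$ with sum-decomposable features.}
Use $S_0=S-2$ context states, on which $\rho$ is uniform, and two absorbing states $\pm1$. All $A_0=A$ actions are arms. Take $n$ from Lemma~\ref{l:plant} and $\eps=1/\sqrt{32n}$. A planted arm leads to $+1$ with probability $(1+\eps)/2$, and any other arm does so with probability $1/2$. Otherwise the next state is $-1$. Set $\phi_2(\pm1,a)=\pm\be_1$, let all other per-step features vanish, and let $\w_\star=\be_1$.

As $\w_\star$ is fixed, the labels can be regarded as internal randomness of the learner. By Pinsker's inequality, the laws of the first $n$ tape entries are within distance $\sqrt{n\eps^2/2}=1/8$. Each episode that misses the planted arm costs $c_0\eps$ in expectation. Lemma~\ref{l:plant} and $n\le17N/(S_0A_0)$ give $\E[\cR(N)]\ge c_0\eps N/4\ge c\sqrt{SAN}$.

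\paragraph{Part II: A bound of order $\sqrt{SA\min\{S,H\}N}$ with general features.}
Let $\ell=\min\{\lfloor S/4\rfloor,H-2\}$. If $\ell<128$, then $\min\{S,H\}<512$ and Part~I suffices. Otherwise $\ell\ge\min\{S,H\}/5$.

Use $S_0=\lfloor S/2\rfloor$ context states, on which $\rho$ is uniform, and $2\ell$ absorbing states indexed by $[\ell]\times\{\pm1\}$. Two actions, named $+1$ and $-1$, leave the state unchanged. The other $A_0=A-2$ actions are arms. Take $n$ from Lemma~\ref{l:plant} and $\eps=\sqrt{\ell/(64n)}$. Since $N\ge S^2A$, we have $n\ge S$ and so $\eps\le1/2$. Take $\mathsf Q_0$ and $\mathsf Q_1$ from Lemma~\ref{l:code}. Independently for each context $s$ and arm $a$, draw $\bu_{s,a}$ from $\mathsf Q_1$ if the arm is planted and from $\mathsf Q_0$ otherwise. Set $\Pr(\cdot|s,a)=p_{\bu_{s,a}}$.

Let $\w_\star=\be_1$. If $(a_1,\dots,a_\ell)$ is a word $\x\in\operatorname{supp}\mathsf Q_1$, the action $a_{\ell+1}$ is an arm, and $s_{\ell+2}=(i,z)$, put $\phi(\tau)=zx_i\be_1$. On all other trajectories put $\phi(\tau)=\mathbf 0$.

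In context $s$, spelling such a word $\x$ and then pulling $a$ has expected reward $1/2+c_0\eps\,\x^\top\bu_{s,a}/\ell$. Any other behavior has reward $1/2$. The optimal value is therefore $1/2+c_0\eps$, attained by spelling the word of the planted arm and pulling that arm. By Lemma~\ref{l:code}(i), an episode in which the planted arm is not pulled loses at least $c_0\eps/2$ in expectation.

Each episode reveals at most one outcome of one arm, and we count a pull only when its outcome is revealed. By Lemma~\ref{l:code}(ii), Lemma~\ref{l:plant} applies. Hence
\[
\E[\cR(N)]\ge\frac{c_0\eps N}8\ge c\sqrt{\ell S_0A_0N}\ge c'\sqrt{SA\min\{S,H\}N}.
\]

\paragraph{Part III: A bound of order $\sqrt{d\min\{d,H\}N}$ with sum-decomposable features.}
For $d=1$ this follows from Part~I, so let $d\ge2$. Put
\[
H_0=\min\{H,\lfloor d/2\rfloor\},\qquad j=\lfloor d/H_0\rfloor,\qquad A_0=\min\{A,j\},\qquad S_0=\lfloor j/A_0\rfloor .
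\]
Since $d\le SAH$, we have $2\le j\le SA$. Consequently $A_0\ge2$, $S_0\le S$ and $d/4\le H_0S_0A_0\le d$. Also $H_0\ge\min\{d,H\}/3$.

Let the states be independent and uniform on $[S_0]$, whatever the actions. Choose orthonormal vectors $\be_{h,s,a}\in\R^d$ indexed by $[H_0]\times[S_0]\times[A_0]$. Put $\phi_h(s,a)=\be_{h,s,a}/\sqrt{H_0}$ for these indices and $\phi_h(s,a)=\mathbf 0$ otherwise. Draw the actions $a_\star(h,s)$ independently and uniformly from $[A_0]$, and set
\[
\w_\star=\eps\sqrt{H_0}\sum_{h,s}\be_{h,s,a_\star(h,s)},\qquad\eps=\frac12\sqrt{\frac{S_0A_0}N}.
\]
Then $\|\phi(\tau)\|_2\le1$ and $\|\w_\star\|_2=\eps H_0\sqrt{S_0}\le d/\sqrt N\le1$. The logit lies in $[0,1]$ and equals $\eps$ times the number of steps $h\le H_0$ with $a_h=a_\star(h,s_h)$. So the expected regret is at least $\mu'(1)\eps$ times the expected total number of mismatched steps.

Fix $(h,s)$ and condition on the states in all episodes. Let $N_{h,s}$ count the episodes with $s_h=s$, and let $T_a$ count those that also have $a_h=a$. Write $\E_a$ for expectation when $a_\star(h,s)=a$, and $\E_0$ when the term $(h,s)$ is deleted from $\w_\star$. Bernoulli laws whose logits differ by $\eps$ have relative entropy at most $\eps^2/8$. The chain rule and Pinsker's inequality therefore give
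\[
\E_a[T_a]\le\E_0[T_a]+\frac{\eps N_{h,s}}4\sqrt{\E_0[T_a]}.
\]
The average over $a\in[A_0]$ is at most $N_{h,s}/2+\eps N_{h,s}^{3/2}/(4\sqrt{A_0})$. Since $\E[N_{h,s}^{3/2}]\le(\E[N_{h,s}^2])^{3/4}\le2(N/S_0)^{3/2}$, its expectation is at most $3N/(4S_0)$. Summing over $(h,s)$, the expected number of mismatches is at least $H_0N/4$. Thus
\[
\E[\cR(N)]\ge\frac{\mu'(1)\eps H_0N}4\ge c\sqrt{d\min\{d,H\}N}.
\]

Claim (a) follows by choosing whichever of Parts~I and~III gives the larger bound. Claim (b) follows in the same way from Parts~II and~III.
\end{proof}

\end{document}
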